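# When is a slack price ceiling harmless? A geometric-mean rule for an encroaching supplier with linear demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retail price ceiling set above the unregulated price need not be irrelevant. A supplier can raise its wholesale price until an independent manufacturer reaches the ceiling, and then take that manufacturer's margin. We ask how high ceilings must be to prevent this. We study a Stackelberg game with per-unit wholesale prices, any number of in-house and out-house production units, linear demand for substitutes, and operating costs that each unit's own market can cover.

With symmetric cross-price effects, slack ceilings that change the outcome raise some retail price and lower none. They are harmless if each out-house unit is allowed a margin of at least $\sqrt{hz}$ at the unregulated wholesale price, where $h$ and $z$ are the unregulated margins of the supplier and the unit. For an encroaching supplier, no weaker rule based on margins is valid. A ceiling markup of $(1+\sqrt2)/2$ times the unregulated markup therefore always suffices. Consumers keep at least one third of their surplus, unless the supplier closes an in-house unit with a positive operating cost. With one unit of each kind, arbitrary price sensitivities and profitable unregulated co-existence, the safe factor is $(4+2\sqrt2)/3$. All three constants are best possible.

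## 1. Introduction

An encroaching supplier sells finished products through its own production units while providing raw material to independent manufacturers. Wadhwa and Kavitha [15] study such a supply chain with one in-house and one out-house unit. They find that, for essential products, the supplier often holds the out-house at break-even, and that a larger market potential can bring this about.

To obtain compact domains, their model bounds both retail prices, and the bounds are presented as costing no generality. However, at the break-even optimum of [15, Lemma 1] the out-house charges exactly its bound. It cannot pass on a higher wholesale price, so the supplier collects its whole margin. This can happen even when the optimal prices without bounds lie strictly below the bounds (Section 7).

Essential products such as medicines and fuel often face legal price ceilings, so the observation leads to a practical question:

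> *How far above the unregulated prices must retail ceilings be set to be harmless, and how much can consumers lose when they are set lower?*

We answer it for linear demand and moderate operating costs (Assumption A.2). Contributions i)–iii) allow any number of units and any symmetric pattern of substitution (Assumption A.1).

i) **Direction of the effect:** If slack ceilings change the outcome, some out-house unit is driven to its ceiling and to break-even. No retail price falls, and consumer surplus strictly decreases.

ii) **A geometric-mean rule:** Let $h_i$ and $z_i$ be the unregulated margins of the supplier and of out-house $i$ on product $i$. Slack ceilings are harmless if each out-house ceiling exceeds the unregulated price by at least $\sqrt{h_iz_i}-z_i$. If there is an in-house unit and the rule fails for one product, the ceilings are harmful in some market with the same margins.

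iii) **Size of the harm:** If no in-house unit with a positive operating cost is closed, consumers lose at most two thirds of their surplus, and this is tight. Otherwise they can lose nearly all of it.

iv) **Unequal price sensitivities:** For the two-unit demand of [15], with fallback rate equal to essentialness and profitable unregulated co-existence, we find the smallest markup factor that is safe for all sensitivities.

### Literature Review

Encroachment has been studied mainly without price regulation; see Chiang et al. [5] and Arya et al. [3]. Federgruen and Hu [6] analyze unregulated sequential pricing in supply networks with linear demand. Our unregulated benchmark is a standard calculation of this kind. Kim et al. [8] study a firm that supplies its rival when its own upstream and downstream prices are capped. Here wholesale prices are free and the rivals' prices are capped.

It is classical that a ceiling *below* the unregulated price can remove double marginalization [13, 14]. Our mechanism is the same transfer of margin, with the ceiling above that price. Its single-manufacturer case is elementary, and we do not claim it as new. The closest work is [15, Section 3], which shows that the supplier pushes the out-house to break-even once its price saturates. That paper does not compare the outcome with the game without bounds.

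Evidence that price or markup ceilings can raise prices is usually explained by focal points [7, 9, 11]. Weaker consumer search is another known channel [2]. Our game has neither collusion nor search.

Li and Zhou [10] regulate a monopolist who sells directly in a linear network. They express its profit loss as a squared distance from the monopoly prices, and we use the same representation. In their setting slack ceilings have no effect. We also use the walk expansion familiar from network games [4] and the discrete Picone identity [1]. To our knowledge, Theorems 1–4 are new.

## 2. Model Description

A supplier serves a finite set $N=H\cup E$ of production units. Those in $H$ are in-house and form a coalition with the supplier. Those in $E\neq\emptyset$ are out-house. The *markup* $m_i$ is the retail price of product $i$ minus its per-unit raw-material and production costs. A retail ceiling is a bound $m_i\le\bar m_i$, where $\bar m_i=\infty$ is allowed.

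### 2.1 Market Response

The demand vector is
$$D=b-Rm,\qquad R_{ii}>0,\quad R_{ij}\le 0\ \ (i\ne j), \tag{1}$$
where $b$ is the demand when all products are priced at cost. The two-unit model of [15], with sensitivities $\alpha_1,\alpha_2$ and essentialness $\varepsilon<1$, has $R_{ii}=\alpha_i$ and $R_{ij}=-\varepsilon\alpha_j$.

If the units in a set $X$ are closed, we assign them the shadow markups that give $D_X=0$ in (1), as in [12]. Ceilings do not apply to shadow markups. For two units this is the fallback demand of [15] with $r=\varepsilon$. We write $\sigma_i$ for the absolute own-price slope of an open unit $i$ after this substitution.

### 2.2 Utilities

The coalition chooses the closed set $X$, the markups of its open units, and a wholesale margin $w_i$ for each open out-house unit. The open out-house units then choose their markups simultaneously, subject to the ceilings. With operating costs $O_i\ge0$, the utilities of an open out-house unit and of the coalition are
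$$U_i=(m_i-w_i)D_i-O_i,\qquad U=\sum_{i\in H\setminus X}(m_iD_i-O_i)+\sum_{i\in E\setminus X}w_iD_i .$$
The supplier's own operating cost is treated as sunk.

A plan is *feasible* if the followers' Nash equilibrium has $D\ge0$ and $U_i\ge0$ for every open out-house unit. Unlike [15], we thus forbid an open unit to price above the point where its demand vanishes. Without ceilings, such prices would divert unlimited demand to its rivals. We call $(X,m)$ the *outcome* of the plan.

We assume the following, except that Section 6 drops A.1.

- **A.1** $R$ is symmetric and positive definite.
- **A.2** $b_i>2\sqrt{R_{ii}O_i}$ for $i\in H$, and $b_i>4\sqrt{R_{ii}O_i}$ for $i\in E$.

In the two-unit model, A.1 means $\alpha_1=\alpha_2$. Assumption A.2 follows from the market-potential assumption of [15] when $\varepsilon$ and the unit costs are positive.

Under A.1 the followers' game has a strictly concave potential, so its equilibrium is unique. Also, (1) is the demand of a representative consumer with surplus $CS=\frac12D^{\top}R^{-1}D$.

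Changing the unit in which a product is measured leaves all utilities unchanged. We therefore normalize $R_{ii}=1$, and write $R=I-G$ and $\beta=b/2$. Then $0<\sigma_i\le1$, and A.2 gives $O_i<\beta_i^2$ on $H$ and $O_i<\beta_i^2/4$ on $E$.

### 2.3 Preliminary analysis and discussions

#### 2.3.1 Best response of the out-house units

For an outcome, let $S$ be the set of open out-house units at their ceilings. We call these units *squeezed*. Let $F$ be the set of the other open out-house units. Put $\ell_i=0$ for open in-house units and $\ell_i=\sqrt{\sigma_iO_i}$ for open out-house units.

**Lemma 1.** *A pair $(X,m)$ is the outcome of a feasible plan if and only if*
$$D_X=0,\qquad m_i\le\bar m_i\ \text{ and }\ D_i\ge\ell_i\quad(i\notin X). \tag{2}$$
*The largest utility of the coalition with this outcome is*
$$U=m\cdot D-\sum_{i\in F}\frac{D_i^2}{\sigma_i}-\sum_{i\in S}O_i-\sum_{i\in H\setminus X}O_i, \tag{3}$$
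*and it leaves every squeezed unit at break-even. Under A.1 an optimal outcome exists.*

All proofs are in the Appendix.

#### 2.3.2 The benchmark

Under A.1 the nonnegative matrix $G$ has spectral radius below one. Hence every principal submatrix of $I-G$ or $2I-G$ has a nonnegative inverse.

Let $h=R^{-1}\beta$. For $T\subseteq E$, let $z^T$ vanish outside $T$ and solve $2z^T_i=\beta_i+(Gz^T)_i$ on $T$. Put $z=z^E$. We have $h=\sum_{k\ge0}G^k\beta$, while $z^T$ equals $\sum_{k\ge0}2^{-k-1}(G_{TT})^k\beta_T$ on $T$. Therefore
$$0\le z^T\le z\le h/2,\qquad z_i\ge\beta_i/2\quad(i\in E). \tag{4}$$

The *benchmark* opens every unit, with in-house markups and wholesale margins equal to $h_i$. Its markups are $m^0=h+z$ and its demands are $D^0=\beta-Rz>0$. Out-house $i$ has margin $z_i$, demand $z_i$ and utility $z_i^2-O_i>0$.

Write $u=m-h$, $\bar u=\bar m-h$, $\|x\|^2=x^{\top}Rx$ and $\Pi=\|h\|^2$, and let $|\cdot|$ denote the Euclidean norm. Then $D=\beta-Ru$ and $m\cdot D=\Pi-\|u\|^2$. By (3), the coalition minimizes the *loss*
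$$L=\|u\|^2+\sum_{i\in F}\frac{D_i^2}{\sigma_i}+\sum_{i\in S}O_i-\sum_{i\in H\cap X}O_i . \tag{5}$$
The benchmark has loss $L^0=\|z\|^2+|z|^2=\beta\cdot z$.

The next lemma is our main tool. It bounds the gain from squeezing any set of units by a sum whose signs can be checked one unit at a time.

**Lemma 2.** *Assume A.1–A.2. For any ceilings and any feasible outcome, with $y=z^{E\setminus S}$,*
$$L-L^0\ \ge\ \sum_{i\in S}\big(\beta_i+(Gy)_i\big)\Big(\frac{\bar u_i^2}{h_i}-z_i\Big). \tag{6}$$
*If $S=\emptyset$, equality holds only for the benchmark.*

In particular, the benchmark is the unique optimal outcome without ceilings.

Ceilings are *slack* if $\bar m_i>m_i^0$ for all $i\in N$. Slack ceilings are *harmless* if the benchmark remains optimal, and *harmful* otherwise.

## 3. Harmful ceilings: who pays

**Theorem 1 [Direction of the effect].** *Assume A.1–A.2 and slack ceilings. In every optimal outcome other than the benchmark:*

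*(i) at least one out-house unit is squeezed;*

*(ii) $m\ge m^0$, and consumer surplus is strictly below its benchmark value $CS^0$;*

*(iii) if no unit is closed, no out-house unit earns more than in the benchmark.*

One might expect the rivals of a squeezed unit to gain from its higher price. Part (iii) shows that, when all units stay open, the supplier captures this gain as well.

## 4. Harmless ceilings: the geometric-mean rule

**Theorem 2 [Geometric-mean rule].**

*(i) Assume A.1–A.2. Slack ceilings are harmless if*
$$\bar m_i\ \ge\ h_i+\sqrt{h_iz_i}\qquad\text{for every } i\in E. \tag{7}$$
*If these inequalities are strict, the benchmark is the only optimal outcome.*

*(ii) Let $H\ne\emptyset$. Take any margins with $h>0$, $z_H=0$ and $0<z_i\le h_i/2$ on $E$, and any slack ceilings that violate (7). Then some market satisfying A.1–A.2, with zero operating costs, has these benchmark margins and makes these ceilings harmful.*

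By (4), part (ii) covers all margins that can occur. So for an encroaching supplier, (7) describes exactly which slack ceilings can be certified as harmless from the margins alone. It requires no demand slopes and no knowledge of who competes with whom.

For example, suppose the supplier earns 25 per unit on a product and the manufacturer earns 1. The rule asks for a ceiling at least 4 above the current price.

**Corollary 1.** *Under A.1–A.2, slack ceilings are harmless if $\bar m_i\ge\frac{1+\sqrt2}{2}\,m_i^0$ for all $i\in E$. No smaller constant has this property.*

Headroom of about 20.7% of the total markup thus suffices in every such market.

### 4.1 Two special markets

**Proposition 1 [Two units].** *Let $H=\{1\}$, $E=\{2\}$, $G_{12}=G_{21}=\varepsilon<1$ and $\beta>0$, with zero operating costs. Finite slack ceilings with $\bar u_1\ge\varepsilon\bar u_2$ are harmful if and only if*
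$$\bar u_2<z_2\sqrt{2/(1-\varepsilon^2)}.$$
*In that case the unique optimal outcome opens both units and has $u=(\varepsilon\bar u_2,\bar u_2)$.*

**Proposition 2 [Identical out-house units].** *Let $H=\emptyset$, $|E|=n\ge2$, $\beta_i=1$ and $G_{ij}=\varepsilon/(n-1)$ for $i\ne j$, with $\varepsilon<1$ and zero operating costs.*

*(i) A common slack ceiling is harmful if and only if it violates (7).*

*(ii) If $n(1-\varepsilon)\ge1$, a ceiling with $\bar u_i\ge2z_i$ imposed on unit $i$ alone is harmless.*

In Proposition 2, $\sqrt{h_iz_i}/z_i=\sqrt{(2-\varepsilon)/(1-\varepsilon)}$. This exceeds 2 when $\varepsilon>2/3$ and is unbounded as $\varepsilon\to1$. Ceilings that are harmless one at a time can therefore be harmful together.

## 5. Size of the harm

**Theorem 3 [Worst case].** *Assume A.1–A.2 and slack ceilings, and consider any optimal outcome.*

*(i) If no in-house unit with a positive operating cost is closed, then $CS\ge\frac13CS^0$. The constant is approached in the market of Proposition 1 with $\varepsilon=\frac13$.*

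*(ii) If all operating costs are zero, total surplus $W=m\cdot D+CS$ is at least $\frac{10-4\sqrt2}{7}\approx0.62$ times its benchmark value $W^0$. This constant is best possible.*

*(iii) Without the condition in (i), $CS/CS^0$ can be arbitrarily small, even with two units.*

In the example for (iii), a large in-house unit barely covers its operating cost, and the ceilings tip the coalition into closing it.

## 6. Unequal price sensitivities

We now drop A.1 and take the two-unit demand of [15], with $H=\{1\}$, $E=\{2\}$, $0<\varepsilon<1$ and arbitrary $\alpha_1,\alpha_2>0$. After normalization,
$$D_1=b_1-m_1+\tau m_2,\qquad D_2=b_2-m_2+gm_1, \tag{8}$$
where $g=\varepsilon\sqrt{\alpha_1/\alpha_2}$ and $\tau=\varepsilon\sqrt{\alpha_2/\alpha_1}$. Every pair $g,\tau>0$ with $g\tau<1$ arises in this way.

**Theorem 4 [Arbitrary sensitivities].** *Assume (8) and A.2. Suppose the game without ceilings has an optimal plan, with markups $m^0$, in which both demands and the out-house utility are positive. This plan remains optimal under any ceilings with $\bar m_1>m_1^0$ and*
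$$\bar m_2\ \ge\ \frac{4+2\sqrt2}{3}\,m_2^0 .$$
*No smaller constant has this property.*

The safe factor rises from about 1.21 to about 2.28, so symmetry cannot be dropped from Corollary 1. The extremal markets here and in Theorem 3(iii) have large in-house operating costs. Assumption A.2 permits these, but the stronger assumption of [15] does not.

## 7. A numerical example

Take the demand of [15] with $\alpha_1=\alpha_2=1$, $\varepsilon=r=\frac12$, and market potentials 32 (in-house) and 104 (out-house). Both production costs are 16 and all other costs are zero. The price bounds of [15] are then 84 and 120. Lemma 2 and Proposition 1 give the following optima.

| | Without bounds | With bounds |
|---|---|---|
| In-house price | 64 | 80 |
| Out-house price | 112 | 120 |
| Wholesale price | 72 | 104 |
| Coalition utility | 2880 | 3264 |
| Out-house utility | 576 | 0 |
| Consumer surplus | 1152 | 672 |

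Both bounds are slack, yet imposing them raises both prices. Rule (7) asks for an out-house ceiling of $88+\sqrt{72\cdot24}\approx129.6$.

More generally, with equal sensitivities $\alpha$ and no ceilings, the out-house earns $b_2^2/(16\alpha)-O_2>0$ in our game. This increases with its market potential. With equal sensitivities, break-even operation in our game is therefore due entirely to the ceilings.

## 8. Conclusions

When wholesale prices are free, a retail ceiling is not harmless merely because it lies above the current price. For symmetric linear demand and moderate operating costs, the geometric mean of two margins gives a safe level for each product. For an encroaching supplier, no better test can be built from the margins.

We have not treated nonlinear demand, fallback rates $r\neq\varepsilon$, or asymmetric demand with more than two units. We also leave open whether the optimal squeezed set can be computed in polynomial time.

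## Appendix

### Proof of Lemma 1

The utility $U_i$ is concave in $m_i$, with derivative $D_i-\sigma_i(m_i-w_i)$. So $m$ is an equilibrium exactly when this derivative is zero on $F$ and nonnegative on $S$.

Since $D_i\ge0$, the gross profit $(m_i-w_i)D_i$ equals $D_i^2/\sigma_i$ on $F$ and is at most $D_i^2/\sigma_i$ on $S$. Feasibility requires it to be at least $O_i$. Hence (2) is necessary and (3) is an upper bound.

Conversely, given (2), set $w_i=m_i-D_i/\sigma_i$ on $F$ and $w_i=m_i-O_i/D_i$ on $S$, with $0/0=0$. This plan is feasible and attains (3). None of these steps uses symmetry.

For fixed $X$, (3) is upper semicontinuous on the closed set (2), because $O_i\le D_i^2/\sigma_i$ for open out-house units. Under A.1 it tends to $-\infty$ as $|m|\to\infty$. There are finitely many sets $X$, and $X=N$ is feasible, so an optimum exists. ∎

### Proof of Lemma 2

Let $T=E\setminus S$ and $K=H\cap X$. Since $\sigma_i\le1$ and $D_X=0$, (5) gives
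$$L\ge\|u\|^2+|D_T|^2-\sum_{i\in K}O_i .$$
Using $Ru+D=\beta$ and $\|y\|^2+|y|^2=\beta\cdot y$, we complete squares:
$$\|u\|^2+|D_T|^2=\beta\cdot y+\|u-y\|^2+|D_T-y_T|^2 .$$

Let $k$ equal $\beta$ on $K$ and zero elsewhere, and put $x=u-y-k$. We have $k^\top Ru=|k|^2$ because $D_K=0$. Also $k^\top Ry=-k^\top Gy\le0$ and $\|k\|^2\le|k|^2$. Therefore
$$\|u-y\|^2=\|x\|^2+2k^\top R(u-y)-\|k\|^2\ge\|x\|^2+|k|^2,$$
and so
$$L\ \ge\ \beta\cdot y+\|x\|^2+\sum_{i\in K}(\beta_i^2-O_i). \tag{9}$$

Each term of the last sum is positive by A.2. If $S=\emptyset$, then $y=z$ and $L\ge L^0$. Equality forces $K=\emptyset$ and $u=z$. Then $D=D^0>0$, so no unit is closed. This proves the second assertion.

For any vector $v>0$, expanding the squares gives Picone's identity:
$$x^\top Rx=\sum_i\frac{(Rv)_i}{v_i}x_i^2+\sum_{i<j}(-R_{ij})\,v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2. \tag{10}$$
Take $v=h-y$, which is positive by (4). Then $(Rv)_i$ equals $y_i$ on $T$ and $\beta_i+(Gy)_i$ elsewhere, so every term in (10) is nonnegative. On $S$ we have $x_i=\bar u_i$ and $v_i=h_i$. Hence
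$$\|x\|^2\ge\sum_{i\in S}\big(\beta_i+(Gy)_i\big)\frac{\bar u_i^2}{h_i}. \tag{11}$$

Finally, symmetry gives
$$\beta\cdot y=y^\top(I+R)z=z^\top(I+R)y=\sum_{i\in T}z_i\beta_i-\sum_{i\in S}z_i(Gy)_i .$$
Thus
$$L^0-\beta\cdot y=\sum_{i\in S}\big(\beta_i+(Gy)_i\big)z_i . \tag{12}$$
Combining (9), (11) and (12) proves (6). ∎

### Proof of Theorem 1

The benchmark is feasible under slack ceilings, so (i) follows from Lemma 2.

**Part (ii).** Let $Q\supseteq S$ be the set of all open units at their ceilings. Hold $X$ and $u_Q$ fixed. Then $u$ locally minimizes $\frac12\|u\|^2+\frac12\sum_{i\in F}D_i^2/\sigma_i$ subject to $D_X=0$ and $D_i\ge\ell_i$ for $i\notin X$.

The constraints are linear, so Karush–Kuhn–Tucker multipliers $\nu$ exist. For $i\notin X$ they satisfy $\nu_i\ge0$ and $\nu_i(D_i-\ell_i)=0$. Let $f_i=D_i/\sigma_i$ on $F$ and $f_i=0$ elsewhere. Stationarity says that
$$\xi:=u+\nu-f\quad\text{satisfies}\quad(R\xi)_i=0\quad(i\notin Q). \tag{13}$$
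On $Q$ we have $\xi_i=\bar u_i+\nu_i>0$. Hence $\xi_{Q^c}=(R_{Q^cQ^c})^{-1}G_{Q^cQ}\,\xi_Q\ge0$.

Every unit is of one of two kinds.

- (a) It is closed, or $\nu_i>0$. Then $D_i\le\beta_i/2$ by A.2, so $(Ru)_i=\beta_i-D_i\ge D_i\ge0$.
- (b) It is open and $\nu_i=0$. Then $u_i=\xi_i+f_i\ge0$, and $u_i\ge D_i$ if $i\in F$.

Let $J=\{i:u_i<0\}$. All its members are of kind (a), so $R_{JJ}u_J\ge G_{JJ^c}u_{J^c}\ge0$. This gives $u_J\ge0$, so $J$ is empty and $u\ge0$.

Units of kind (a) therefore satisfy $u_i\ge(Ru)_i\ge D_i$. Thus $u_i\ge D_i$ throughout $T=E\setminus S$, that is, $2u_i\ge\beta_i+(Gu)_i$ on $T$.

Put $\delta=u-z$. It is nonnegative on $H$ and positive on $S$. Subtracting the equations that define $z$ gives $(2I-G_{TT})\delta_T\ge G_{TT^c}\delta_{T^c}\ge0$. Hence $\delta\ge0$, which is $m\ge m^0$. Since $CS=\frac12\|h-u\|^2$ and $S\ne\emptyset$,
$$CS^0-CS=\tfrac12(D^0+D)\cdot\delta>0 .$$

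**Part (iii).** Now $\sigma_i=1$ for all $i$, and $\nu\ge0$. For $i\in F$, (13) gives $D_i=\beta_i-(R(f-\nu))_i$. If $\nu_i=0$, this yields $2D_i\le\beta_i+(Gf)_i$. If $\nu_i>0$, the same inequality follows from $2D_i\le\beta_i$.

So $(2I-G_{FF})D_F\le\beta_F$, and $D_i\le z_i^F\le z_i$ on $F$. These units earn $D_i^2-O_i\le z_i^2-O_i$, and the squeezed units earn zero. ∎

### Proof of Theorem 2 and Corollary 1

Part (i) is immediate from Lemma 2.

For (ii), let $i\in E$ violate (7), so that $0<\bar u_i<\sqrt{h_iz_i}$. Fix an in-house unit and label it $0$. We work in the given units of measurement, without normalizing $R$.

For $t>0$, put $\alpha_i=1$ and $\alpha_j=t$ for $j\ne0,i$. Put $\gamma_j=\alpha_j(h_j-2z_j)/h_0\ge0$ on $E$ and $\gamma_j=0$ on $H\setminus\{0\}$. Define
$$R_{jj}=\alpha_j,\quad R_{0j}=R_{j0}=-\gamma_j\quad(j\ne0),\qquad R_{00}=\frac{t+\sum_{j\ne0}\gamma_jh_j}{h_0},$$
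with all other entries zero, and let $\beta=Rh$.

Then $\beta_0=t$, $\beta_j=th_j$ on $H\setminus\{0\}$, and $\beta_j=2\alpha_jz_j$ on $E$. Thus A.2 holds, and (10) with $v=h$ gives A.1. No two out-house units are linked, so their benchmark margins are $\beta_j/(2R_{jj})=z_j$, as required. As $t\to0$, the benchmark utility $\beta\cdot(h-z)$ tends to $2z_i(h_i-z_i)$.

Now close every unit except $i$, and squeeze $i$. Since $D=0$ at $m=2h$, its demand is $\sigma_i(2h_i-\bar m_i)>0$, so the plan is feasible. Here
$$\sigma_i=1-\frac{\gamma_i^2}{R_{00}-\sum_{j\ne0,i}\gamma_j^2/\alpha_j}\ \longrightarrow\ 1-\frac{\gamma_ih_0}{h_i}=\frac{2z_i}{h_i},$$
and this limit also holds when $\gamma_i=0$. The plan earns
$$\sigma_i(h_i^2-\bar u_i^2)\ \longrightarrow\ 2z_i\big(h_i-\bar u_i^2/h_i\big)>2z_i(h_i-z_i).$$
So the ceilings are harmful for small $t$.

For the corollary, let $\kappa=(1+\sqrt2)/2$, so that $4\kappa(\kappa-1)=1$. The inequality of arithmetic and geometric means gives $(\kappa-1)h_i+\kappa z_i\ge\sqrt{h_iz_i}$. Hence $\bar m_i\ge\kappa m_i^0$ implies (7). Equality holds when $z_i=(3-2\sqrt2)h_i<h_i/2$, so (ii) rules out any smaller constant. ∎

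### Proof of Propositions 1 and 2

In Proposition 1, $z_2=\beta_2/2$ and $L^0=2z_2^2$. By Lemma 2, only an outcome that squeezes unit 2 can beat the benchmark. Its loss is
$$\|u\|^2=(u_1-\varepsilon\bar u_2)^2+(1-\varepsilon^2)\bar u_2^2 . \tag{14}$$
This is at least $L^0$ unless $(1-\varepsilon^2)\bar u_2^2<2z_2^2$. In that case the minimizer $u_1=\varepsilon\bar u_2$ is feasible, since it gives $D_1=\beta_1$ and $D_2=2z_2-(1-\varepsilon^2)\bar u_2>0$.

In Proposition 2, $h_i=1/(1-\varepsilon)$ and $z_i=1/(2-\varepsilon)$. If (7) fails, squeezing all units is feasible because $\bar u_i<h_i$. Its loss is $n\bar u_i^2/h_i<nz_i=L^0$. Together with Theorem 2(i), this proves (i).

For (ii), only $S=\{i\}$ needs checking. The matrix $R$ has eigenvalue $1-\varepsilon$ on constant vectors, and its other eigenvalues are at least one. So $(R^{-1})_{ii}\le1+\frac1{n(1-\varepsilon)}\le2$.

In (9), the Cauchy–Schwarz inequality gives $\|x\|^2\ge\bar u_i^2/(R^{-1})_{ii}\ge2z_i^2$. By (12) and $y\le z$, we have $L^0-\beta\cdot y\le2z_i^2$. Hence $L\ge L^0$. ∎

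### Proof of Theorem 3

Let $s=\sqrt{L^0/\Pi}$. Since $L^0=\beta\cdot z$ and $\Pi=\beta\cdot h$, (4) gives $s^2\le\frac12$. In cases (i) and (ii), optimality and (5) give $\|u\|^2\le L\le L^0$. Hence
$$2CS=\|h-u\|^2\ge\Pi(1-s)^2 .$$

**Part (i).** Since $z\ge0$, we have $\|z\|^2\le|z|^2$, and so $\|z\|^2\le L^0/2$. Therefore
$$2CS^0=\Pi-2L^0+\|z\|^2\le\Pi\big(1-\tfrac32s^2\big).$$
The bound follows from
$$3(1-s)^2-\big(1-\tfrac32s^2\big)=\tfrac12(3s-2)^2\ge0 .$$

For tightness, use Proposition 1 with $\varepsilon=\frac13$, $\beta_2=1$, $\bar u_1=1$, $\beta_1\downarrow0$ and $\bar u_2\uparrow\frac34$. Then $\Pi\to\frac98$, $2CS^0\to\frac38$, and $2CS=\Pi-2\beta\cdot u+\|u\|^2\to\frac18$.

**Part (ii).** We have $W=\Pi-\|u\|^2+CS\ge\frac\Pi2(1-s)(3+s)$. The Cauchy–Schwarz inequality applied to $L^0=h^\top Rz$ gives $\|z\|^2\ge\Pi s^4$. So
$$W^0=\tfrac32\Pi-L^0-\tfrac12\|z\|^2\le\tfrac\Pi2(1-s^2)(3+s^2).$$
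Thus $W/W^0\ge\frac{3+s}{(1+s)(3+s^2)}$. This decreases in $s$ and equals $\frac{10-4\sqrt2}{7}$ at $s=1/\sqrt2$.

All these inequalities become equalities in the limit of Proposition 1 with $\varepsilon=0$, $\beta_2=1$, $\beta_1\downarrow0$ and $\bar u_2\uparrow1/\sqrt2$.

**Part (iii).** Take $H=\{1\}$, $E=\{2\}$, $G_{12}=G_{21}=\varepsilon\in(0,\frac12)$, and
$$\beta=(1/\varepsilon,\,1),\quad O_1=\beta_1^2-\varepsilon^2/10,\quad O_2=0,\quad \bar u=(\varepsilon/10,\,3/5).$$
The ceilings are slack, since $z=(0,\frac12)$. There are three kinds of outcome.

- If unit 2 is not squeezed, then $L\ge L^0=\frac12$.
- If unit 2 is squeezed and unit 1 is open, then $u_1\le\varepsilon/10$. By (14), $L\ge\frac{\varepsilon^2}{4}+\frac9{25}(1-\varepsilon^2)$.
- If unit 2 is squeezed and unit 1 is closed, then $u_1-\varepsilon\bar u_2=\beta_1$. So $L=\frac{\varepsilon^2}{10}+\frac9{25}(1-\varepsilon^2)$.

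The last outcome is feasible, with $D_2=2-\frac35(1-\varepsilon^2)$, and is therefore the unique optimum. It has $2CS=D_2^2/(1-\varepsilon^2)\le\frac{16}3$, whereas $2CS^0=\Pi-\frac34\ge\varepsilon^{-2}$. Let $\varepsilon\to0$. ∎

### Proof of Theorem 4

Scale markups and demands by a common factor, and operating costs by its square, so that $D_2^0=1$. By Lemma 1, $m^0$ is an interior local maximizer of
$$m_1D_1+m_2D_2-D_2^2-O_1 . \tag{15}$$
Put $t=\tau m_1^0$, $P=gm_1^0$ and $\pi=m_1^0D_1^0$. The first-order conditions are
$$m_2^0=3+t,\qquad D_1^0=m_1^0-g(1+t)=(1-\varepsilon^2)m_1^0-g. \tag{16}$$
So $m_1^0$, $t$, $P$ and $\pi$ are positive. Writing $U^0$ for the optimal utility, we get
$$(m_1^0)^2=\pi+P(1+t),\qquad(1-\varepsilon^2)(m_1^0)^2=\pi+P,\qquad U^0=\pi+2+t-O_1 .$$
Moreover $b_2=4+t-P>0$, so $P<4+t$.

Let $a=(b_2+gb_1)/(1-\varepsilon^2)$. With unit 1 closed, the demand of unit 2 is $(1-\varepsilon^2)(a-m_2)$. We have
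$$a-m_2^0=\frac{1+gD_1^0}{1-\varepsilon^2}=\frac{\pi(1+P)+P(1+t)}{\pi+P}<5+t .$$
Hence $a<8+2t\le\frac83m_2^0$.

An outcome that does not squeeze unit 2 is available with the same utility without ceilings, so it cannot beat $U^0$. Two cases remain.

**Case 1: unit 2 is squeezed and unit 1 is closed.** Since $\bar m_2\ge\frac{2+\sqrt2}{4}a$,
$$U\le(1-\varepsilon^2)\,\bar m_2(a-\bar m_2)\le U_{Sh}:=(1-\varepsilon^2)a^2/8 .$$
Without ceilings, closing unit 1 and inducing $m_2=\frac34a$ earns exactly $U_{Sh}$. That plan is feasible because its demand is at least $b_2/4>\sqrt{O_2}$. So $U\le U_{Sh}\le U^0$.

**Case 2: unit 2 is squeezed and unit 1 is open.** Write $m_1=(1+\lambda)m_1^0$ and $\delta=\bar m_2-m_2^0$. The stated constant exceeds $\frac94$, so $\delta\ge\frac54(3+t)$.

From $D_2=1-\delta+P\lambda\ge0$ we obtain
$$P\lambda\ge\delta-1,\qquad\lambda\ge\frac{11+5t}{4(4+t)}>\frac23 .$$
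Consequently
$$0\le m_1^0D_1=\pi(1-\lambda)-(1+t)P\lambda+t\delta\le\pi(1-\lambda)-(\delta-1-t)\le\pi(1-\lambda)-\tfrac{11}4 .$$
Thus $\lambda<1$ and $\pi>\frac{33}4$. Multiplying by $1+\lambda$ gives
$$m_1D_1\le\pi-\pi\lambda^2-\tfrac{11}4(1+\lambda)<\pi-8 .$$
Also $D_2<1-\delta+P<8+2t-\bar m_2$. Since $\bar m_2\ge\frac94(3+t)>4+t$,
$$\bar m_2D_2\le\tfrac9{16}(3+t)(5-t)\le9 .$$
So $U<\pi+1-O_1<U^0$.

**Sharpness.** Let $g\downarrow0$, with $\tau=g^2$, $m_1^0=4/g$, $D_2^0=1$ and $O_2=0$. Define $m_2^0$ and $D_1^0$ by (16), and $b$ by (8). Then
$$t=b_2=4g,\quad b_1=8/g-g+O(g^2),\quad \pi=16/g^2-4+o(1),\quad a\to8,\quad U_{Sh}\to8 .$$
Choose $O_1$ so that $U^0=U_{Sh}+g$. Then $O_1=\pi-6+o(1)$ and $b_1^2/4=\pi+o(1)$, so A.2 holds for small $g$.

The Hessian of (15) tends to $\operatorname{diag}(-2,-4)$, so $m^0$ maximizes (15) globally for small $g$. This covers every outcome without ceilings in which unit 1 is open. Outcomes with unit 1 closed earn at most $U_{Sh}$. Hence $m^0$ satisfies the hypothesis of the theorem.

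Fix $1<\kappa<(4+2\sqrt2)/3$ and set $\bar m_2=\kappa m_2^0$. Closing unit 1 and squeezing unit 2 is feasible for small $g$. Its utility tends to $3\kappa(8-3\kappa)>8=\lim U^0$, so the original plan is no longer optimal. ∎
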